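# The Price of a Group Weight: Minimax Rates for Private Worst-Case Group Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training for the worst-off group can require giving small groups extra weight, while differential privacy limits the influence that a small group may have. We determine the cost of this conflict for convex Lipschitz losses with $\ell_2$ regularization.

For a fixed number of groups, $\varepsilon\le1$ and polynomially small $\delta$, we find the minimax excess worst-group empirical loss for every vector of group sizes and every vector of optimal weights. The result is tight up to logarithmic factors and an additive term $\tilde O(1/(\varepsilon n))$, where $n$ is the size of the smallest group. The lower bound holds even for algorithms that are told the weights, and our algorithm attains it without knowing them.

Unlike in ordinary private empirical risk minimization, the rate depends on the condition number $\kappa$. With $N$ records, weights proportional to the group sizes, and dimension $d\le(\varepsilon n)^2$, its leading term is
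$$\frac{d}{(\varepsilon N)^2}\,\min\{\kappa,\;N/n\}.$$
This is the pooled-data rate for well-conditioned losses. For nonsmooth losses it is the geometric mean of the pooled rate and the rate of the smallest group.

## 1 Introduction

Fair training and private training make opposite demands on a small group. Worst-group optimization (WGO) may need to amplify its gradients, and privacy requires each of its records to remain negligible.

Cairney-Leeming, Sanyal and Lampert (2026) address this with ASC, which adapts each group's sampling rate and clipping threshold to its current weight. On CelebA, ASC runs with noise multiplier 5.59, close to the 5.08 of DP-SGD on the pooled data. Calibrating the method of Zhou and Bassily (2024) to the smallest group requires 570. However, the convergence theorem for ASC omits clipping, and its authors caution that very small groups may be drowned out. This leaves a question: *given the weights that fairness requires, how close to pooled-data accuracy can a private algorithm get?*

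Existing theory gives only the two extremes. Private strongly convex learning from $N$ records has excess loss $\tilde\Theta(d/(\varepsilon N)^2)$, with or without smoothness (Bassily et al., 2014). The bound $\tilde O(\sqrt d/(\varepsilon n))$ of Zhou and Bassily for convex WGO treats every group as if it had only $n$ records. Neither involves the weights.

For regularized convex Lipschitz losses, we contribute:

1. A lower bound in terms of the group sizes, the optimal weights and the condition number. It applies to every private algorithm, including ASC (Theorem 1).
2. An algorithm that knows neither the weights nor the condition number. For a fixed number of groups, it matches the lower bound up to logarithms and an additive $\tilde O(1/(\varepsilon n))$ (Theorem 2).
3. An example showing that the additive term is necessary for some group sizes (Proposition 3).
4. A threshold on the weight of a very small group above which, in the worst case, privacy costs as much as discarding that group (Section 7).

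## 2 Worst-Group Optimization

A dataset $D$ consists of groups $D_1,\dots,D_G$ with public sizes $n_g$. We write $N=\sum_g n_g$ and $n=\min_g n_g$.

A loss is *admissible* if, for every record $z$, the function $\ell(z,\cdot):\mathbb R^d\to\mathbb R$ is convex, 1-Lipschitz and $\beta$-smooth, with $|\ell(z,0)|\le1$. We allow $\beta=\infty$, meaning that no smoothness is assumed, and call $\kappa=1+\beta$ the condition number. Define
$$f_g(\theta)=\frac1{n_g}\sum_{z\in D_g}\ell(z,\theta),\qquad L_g(\theta)=f_g(\theta)+\tfrac12\|\theta\|^2,\qquad F(\theta)=\max_g L_g(\theta).$$
Let $\theta^\star$ minimize $F$, and put $F^\star=F(\theta^\star)$. The *excess* of a model is $\mathcal E(\theta)=F(\theta)-F^\star$. We write $\mathbb B$ for the unit ball and $\Pi$ for the projection onto it.

**Optimal weights.** Let $W=\{w\in[0,1]^G:\|w\|_1\le1\}$, and let $\Delta\subset W$ be the probability simplex. For $w\in W$, let $\theta(w)$ and $Q(w)$ be the minimizer and the minimum of
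$$\sum_g w_gf_g(\theta)+\tfrac12\|\theta\|^2 .$$
We call $\lambda\in\Delta$ *optimal for $D$* if $Q(\lambda)=F^\star$. Such weights exist by the minimax theorem, and they are what group reweighting aims to find. They satisfy $\theta(\lambda)=\theta^\star$, because $\sum_g\lambda_gL_g(\theta^\star)\le F^\star=Q(\lambda)$.

The *effective size* of $\lambda$ is $\min_g n_g/\lambda_g$. It lies between $n$ and $N$, and equals $N$ for the proportional weights $\lambda_g=n_g/N$.

## 3 Differential privacy

As for ASC, two datasets are neighbors if they differ by replacing one record within one group. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in O)+\delta$ for all neighbors and all events $O$.

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,G$ and $1/\delta$. Besides basic composition, we use three standard facts (Dwork and Roth, 2014).

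**Group privacy.** On datasets that differ in $k$ records, the inequality above holds with parameters $(k\varepsilon,\,ke^{k\varepsilon}\delta)$.

**Exponential mechanism** (McSherry and Talwar, 2007). Given a score of sensitivity $\Gamma$ on a finite set $S$, there is an $(\varepsilon_0,0)$-DP selection whose expected score exceeds the minimum by at most $2\Gamma\log|S|/\varepsilon_0$.

**Gaussian mechanism** (see also Dong et al., 2022). Let $\varepsilon_0<1$ and $\chi=\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$. Answering $T$ adaptive queries, each of $\ell_2$ sensitivity $\Gamma$, with noise $\mathcal N(0,\chi^2\Gamma^2T\,I)$ is $(\varepsilon_0,\delta_0)$-DP.

## 4 Private WGO: A lower bound for every weighting

The noise level of group $g$ on its own is $\rho_g=\sqrt d/(\varepsilon n_g)$. Put $\omega_g=\min\{1,\rho_g\}$ and $\omega=\max_g\omega_g$. We define the *price* of group $g$, and the largest price, by
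$$\boxed{\;\psi_g(\lambda)=\min\big\{\lambda_g\,\omega_g\,\omega,\;\;\kappa\,\lambda_g^2\rho_g^2\big\},\qquad \Psi(\lambda)=\max_g\psi_g(\lambda).\;}$$

The first expression couples group $g$ to the smallest group through $\omega$, even when the smallest group has weight zero.

**Theorem 1.** There are absolute constants $c>0$ and $C\ge1$ such that the following holds. Fix $d$, $\kappa$, the group sizes and $\lambda\in\Delta$. Let $h$ be a group with $\psi_h(\lambda)\ge C/n^2$ and $\delta\le\lambda_h/n_h$. Then there is an admissible loss for which every $(\varepsilon,\delta)$-DP algorithm, even one that is told $\lambda$, has
$$\mathbb E\,\mathcal E(\mathcal A(D))\ge c\,\psi_h(\lambda)$$
on some dataset $D$ for which $\lambda$ is optimal.

*Proof sketch.* Suppose first that $h$ is a large group. It can hide a direction in its gradient that moves $\theta^\star$ by $r\asymp\lambda_h\rho_h$. We give the smallest group a bowl-shaped loss of curvature $\kappa'$ centered at $\theta^\star$. Its gradients keep the center hidden as long as $\kappa'r\lesssim\omega$. Missing the center then costs that group $\kappa'r^2\asymp\min\{\kappa r^2,\omega r\}$.

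If $h$ is itself small, it plays both roles, and we weaken the hidden signal until it is too faint to exploit. In both cases, offsets stored in unary make $\lambda$ exactly optimal while leaking almost nothing. Appendix A has the full proof. ∎

## 5 Private WGO: Selecting weights before adding noise

ASC updates its weights from the losses of noisy iterates. Our algorithm instead scores weights by their noise-free minimizers, and perturbs a minimizer only after the weights have been chosen.

**Capped weights.** For $m\ge n$, let
$$W_m=\{w\in W:\ w_g\le n_g/m\ \text{ for all } g\},\qquad\Delta_m=\Delta\cap W_m .$$
The cap plays the role of ASC's balanced clipping: it makes $\theta(w)$ as stable as a model trained on $m$ records. Fix $(1/m)$-nets of both sets in the $\ell_1$ norm. By the volume bound, each needs at most $(3m)^G$ points.

> **Algorithm 1**
>
> Use the $J$ scales $m=2^in$, for $0\le i\le\lceil\log_2\sqrt d\rceil$. Give each private step the budget $(\varepsilon_0,\delta_0)=(\varepsilon,\delta)/(5J+1)$. All selections use the exponential mechanism.
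>
> For each scale $m$, with fresh noise $\xi,\xi'\sim\mathcal N(0,(2\chi/m)^2I)$:
>
> **(A)** Select $w$ from the net of $W_m$ with score $F(\theta(w))$. Put $\theta^A_m=\Pi(\theta(w)+\xi)$.
>
> **(B)** If $\Delta_m\ne\emptyset$, select $w'$ from its net with score $-Q(w')$. Starting at $\Pi(\theta(w')+\xi')$, run the noisy WGO iteration of Lemma 9 with
> $$R^2=\frac{20G\log(3m)}{\varepsilon_0m}+\frac{4\chi^2d}{m^2}.$$
> Call the result $\theta^B_m$.
>
> Return one of the models $\theta^A_m,\theta^B_m$, selected with score $F$.

**Theorem 2.** Algorithm 1 is $(\varepsilon,\delta)$-DP. Let $G_0$ be the number of groups with $n_g<\sqrt d/\varepsilon$. For every admissible loss, every dataset and every $\lambda$ that is optimal for it, the output $\hat\theta$ satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le 2G_0\Psi(\lambda)+\tilde O\Big(\Psi(\lambda)+\frac{G}{\varepsilon n}\Big).$$

*Proof sketch.* In (A) the noise is centered and independent of the weights, so for smooth losses its dimension-dependent effect is of second order. In (B) we first locate $\theta^\star$ at the noise level of the effective size. We then pay the noise level of the smallest group only over the remaining distance. Groups that are too small to be worth keeping are dropped in (A), at a cost proportional to their weight. Appendix B has the full proof. ∎

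The algorithm solves $(2nd)^{O(G)}$ convex problems exactly. It establishes what is achievable and is not meant to replace ASC in practice.

The additive term cannot be removed in general.

**Proposition 3.** There is an absolute constant $c>0$ such that the following holds. Let $G\ge4$, let the sizes be $(m,m,n,\dots,n)$ with $m\ge n\ge4/\varepsilon$, and let $\delta\le c\varepsilon$. For an admissible affine loss, every $(\varepsilon,\delta)$-DP algorithm has expected excess at least
$$c\min\Big\{\frac1{\varepsilon n},\ \frac1{\sqrt{\varepsilon m}}\Big\}$$
on some dataset that has optimal weights of effective size $m$.

The proof is in Appendix C.

## 6 Relation to Prior Work

The closest works are Cairney-Leeming et al. (2026), whose setting we adopt, and Zhou and Bassily (2024). The latter give nearly optimal rates for convex losses and groups of equal size. Our upper bound uses strong convexity, which theirs does not, and Section 7 shows that the weights cannot help without some such assumption. To our knowledge, no earlier minimax bound for private WGO depends on the optimal weights.

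Zhang et al. (2022) give upper bounds for private strongly-convex–strongly-concave problems that grow with the condition number, while the lower bound they compare with does not. Theorem 1 shows that for WGO such growth is unavoidable, up to saturation. Weights capped by privacy also appear in mean estimation with heterogeneous budgets (Chaudhuri et al., 2023), and Mansouri (2026) studies an effective sample size for private CVaR optimization.

We borrow several tools.

- Lemma 6 is a form of the fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Kamath et al. (2023) use that argument to trade bias against variance.
- The selection in (A) is an instance of the bilevel exponential mechanism of Lowy and Liu (2025). Their lower bound also transfers the error of one problem into the objective of another.
- Output perturbation is due to Chaudhuri et al. (2011), and localization follows Feldman et al. (2020).
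- Lemma 9 is a warm-started, full-batch version of the usual noisy WGO iteration.

## 7 Comparison of Rates

The *minimax excess* over a class of datasets is the best worst-case expected excess of an $(\varepsilon,\delta)$-DP algorithm, for the hardest admissible loss. Both corollaries below are proved in Appendix C.

**Corollary 4 (every weighting).** Fix $G$ and let $\delta\le N^{-2}$. For all group sizes and all $\lambda$ with $\Psi(\lambda)\ge C/(\varepsilon n)$, the minimax excess over datasets for which $\lambda$ is optimal is $\tilde\Theta(\Psi(\lambda))$.

**Corollary 5 (effective size).** Fix $G\ge4$. Let $n,m$ be integers with $4/\varepsilon\le n\le m\le\varepsilon n^2$, and let $\delta\le c/m$ for a small absolute constant $c$. Consider datasets whose smallest group has size $n$ and which have optimal weights of effective size at least $m$. The minimax excess over them is
$$\tilde\Theta\left(\frac1{\varepsilon n}+\min\Big\{1,\ \frac{\sqrt d}{\varepsilon m},\ \frac{d}{\varepsilon^2mn},\ \frac{\kappa d}{\varepsilon^2m^2}\Big\}\right).$$

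**The condition number matters.** With one group, $\Psi=\min\{1,d/(\varepsilon N)^2\}$ for every $\kappa$, as in Bassily et al. (2014). With proportional weights and $d\le(\varepsilon n)^2$,
$$\Psi=\frac d{(\varepsilon N)^2}\min\{\kappa,N/n\}.$$
Proportional weights are the most favorable case for ASC, since its expected batch is then that of DP-SGD. Even here, the pooled rate can be out of reach by a factor of $N/n$.

For example, take two groups, $\varepsilon=1$, $d=n^2$, $N=n^{3/2}$ and $\delta=1/(2N)$. For large $n$, Theorems 1 and 2 give the rate $\tilde\Theta(\min\{\kappa,\sqrt n\}/n)$. The earlier upper bound $\sqrt d/(\varepsilon n)$ equals 1 here, and the pooled rate is $1/n$.

**When a small group is overwhelmed.** If $n_g\le\sqrt d/\varepsilon$, then
$$\psi_g=\lambda_g\min\Big\{1,\ \frac{\kappa d\,\lambda_g}{\varepsilon^2n_g^2}\Big\}.$$
Setting the weight of this group to zero costs at most $2\lambda_g$, by Lemma 8. So once $\lambda_g\ge\varepsilon^2n_g^2/(\kappa d)$, and under the conditions of Theorem 1, the worst-case excess of any private algorithm is at least of the order of the cost of discarding the group. Below this threshold the price falls quadratically in $\lambda_g$, although the group is too small to be learned alone.

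**Without regularization.** Remove the regularizer and restrict $\theta$ to $\mathbb B$, as in the convergence analysis of ASC. Suppose that $\delta\le1/n$ and $\min\{n,\sqrt d/\varepsilon\}\ge C$. Then the usual lower bound $\Omega(\omega)$ holds for 1-smooth losses, even on datasets for which every $\lambda$ is optimal (Appendix A.4). In that setting, favorable weights alone cannot improve on the smallest-group rate.

## 8 Conclusion and future directions

For regularized convex losses and a fixed number of groups, $\Psi(\lambda)$ gives the privacy cost of a fair weighting, up to logarithms and a dimension-free term. It limits every possible refinement of ASC, and it is attainable without knowing the weights.

Several questions remain. We do not know whether the factors $G$ and $G_0$ in Theorem 2 are necessary, and we have not determined the dimension-free term for every size vector. It is also open whether ASC itself, or any method that runs in time polynomial in $G$, attains $\Psi$.

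## A Proof of the lower bound

### A.1 Fingerprinting

Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $X_1,\dots,X_k\in\{\pm1\}^d$ with independent entries and $\mathbb E[X_i\mid p]=p$. Put $x_i=X_i/\sqrt d$ and $\bar x=\frac1k\sum_ix_i$.

**Lemma 6.** There is an absolute constant $A\ge1$ such that the following holds. Let $Y\in\mathbb B$ be a $(12\varepsilon,12e^{12}\delta)$-DP function of $(X_1,\dots,X_k)$. If $\tau\in(0,1]$ and
$$k\le\frac{\sqrt{\tau d}}{3A\varepsilon},\qquad k\delta\le\frac{\tau}{18A},\tag{1}$$
then
$$\mathbb E\Big[\tfrac12\|Y\|^2-\langle\bar x,Y\rangle+\tfrac\tau2\|\bar x\|^2\Big]\ge\frac\tau{18}.$$

*Proof.* Let $q=p/\sqrt d$ and $Z_i=\langle Y,x_i-q\rangle$. Differentiating the likelihood in coordinate $l$ gives
$$(1-p_l^2)\,\partial_{p_l}\mathbb E[Y_l\mid p]=\mathbb E\Big[Y_l\sum_i(X_{il}-p_l)\,\Big|\,p\Big].$$
Integration by parts shows that the left side has mean $2\,\mathbb E[p_lY_l]$. Hence $\sum_i\mathbb EZ_i=2\,\mathbb E\langle q,Y\rangle$, and
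$$\mathbb E\langle\bar x,Y\rangle=\Big(\frac12+\frac1k\Big)\sum_i\mathbb EZ_i .$$

Let $Y'$ be the output after $X_i$ is resampled given $p$, and put $Z_i'=\langle Y',x_i-q\rangle$. Given $p$, the vector $Y'$ is independent of $x_i$. So $\mathbb EZ_i'=0$, and conditional Cauchy–Schwarz gives $\mathbb E|Z_i'|\le\mathbb E\|Y\|/\sqrt d$.

Both $|Z_i|$ and $|Z_i'|$ are at most 2. Apply privacy to their upper and lower tails and integrate over $[0,2]$. Since $Z_i'$ is centered, this gives
$$\mathbb EZ_i\le\sinh(12\varepsilon)\,\mathbb E|Z_i'|+48e^{12}\delta .$$
As $\varepsilon\le1$, there is an absolute $A\ge1$ with
$$\mathbb E\langle\bar x,Y\rangle\le\gamma\,\mathbb E\|Y\|+Ak\delta,\qquad\gamma=Ak\varepsilon/\sqrt d .$$

Finally, $\frac12\|Y\|^2-\gamma\|Y\|\ge-\gamma^2/2$ and $\mathbb E\|\bar x\|^2\ge\mathbb E\|q\|^2=1/3$. The expectation in the lemma is therefore at least $\tau/6-\gamma^2/2-Ak\delta$, which is at least $\tau/18$ by (1). ∎

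### A.2 The hard datasets

Put $s_g=\frac14\min\{1,k/n_g\}$.

**Lemma 7.** Let $h,j$ be groups, possibly equal. Let $\beta'\in[0,\beta]$ be finite, and put $\kappa'=1+\beta'$. Suppose that $t>0$, $0\le a\le s_h$ (with $a=0$ if $h=j$), and
$$\kappa't\le b\le s_j,\qquad t=\lambda_ha+\lambda_j(b-\beta't).\tag{2}$$
Suppose also that (1) holds with $\tau=\kappa't/b$. Then, for some admissible loss, every $(\varepsilon,\delta)$-DP algorithm has expected excess at least $bt/18$ on a dataset for which $\lambda$ is optimal.

*Proof.* **The loss.** Let $H(\theta)=\beta'\|\theta\|^2/2$ when $\beta'\|\theta\|\le\frac12$, and $H(\theta)=\|\theta\|/2-1/(8\beta')$ otherwise. This Huber function is convex, $\frac12$-Lipschitz and $\beta'$-smooth.

A record is a triple $z=(v,o,\iota)$ with $\|v\|\le\frac12$, $o\in[0,1]$ and $\iota\in\{0,1\}$. Its loss
$$\ell(z,\theta)=\iota H(\theta)-\langle v,\theta\rangle+o$$
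is admissible. From $X$ we will build a dataset with
$$\begin{aligned}f_j(\theta)&=H(\theta)-b\langle\bar x,\theta\rangle+(bt-\beta't^2/2)\|\bar x\|^2,\\ f_h(\theta)&=-a\langle\bar x,\theta\rangle+at\|\bar x\|^2\qquad(\text{if }h\ne j),\end{aligned}$$
and $f_g=0$ for all other groups.

**The records.** Encode $\|\bar x\|^2$ in unary by
$$y_i=\min\{1,\max\{0,\ k\|\bar x\|^2-i+1\}\},\qquad i=1,\dots,k.$$
The mean of the $y_i$ is exactly $\|\bar x\|^2$.

For $g\in\{h,j\}$, let $s$ and $s'$ be the coefficients of $-\langle\bar x,\theta\rangle$ and $\|\bar x\|^2$ in $f_g$. By (2), $0\le s'\le s\le s_g$. Split $\{1,\dots,k\}$ into $n_g$ possibly empty blocks of size at most $\lceil k/n_g\rceil$. For each block $I$, give group $g$ the record
$$v=\frac{n_gs}{k}\sum_{i\in I}x_i,\qquad o=\frac{n_gs'}k\sum_{i\in I}y_i,\qquad\iota=\mathbf 1[g=j].$$
Since $(n_g/k)\lceil k/n_g\rceil\le2\max\{1,n_g/k\}$, both $\|v\|$ and $o$ are at most $\frac12$. The other groups consist of zero records. The group averages are as required.

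Replacing one $X_i$ changes $k\|\bar x\|^2$ by at most 4, and so changes at most five of the $y_i$. At most six indices are affected, and hence at most 12 records. By group privacy, the algorithm's output is $(12\varepsilon,12e^{12}\delta)$-DP as a function of $X$.

**Optimality of $\lambda$.** Put $R_0=b/\kappa'\ge t$. Since $\beta'R_0\le\frac14$, the function $H$ is quadratic on the ball of radius $R_0$.

At the point $t\bar x$, every $f_g$ vanishes. By (2), so does the gradient of $\sum_g\lambda_gL_g$. Thus $Q(\lambda)=F(t\bar x)$. As $Q(\lambda)\le F^\star\le F(t\bar x)$, the weights $\lambda$ are optimal and $F^\star=t^2\|\bar x\|^2/2$.

**The excess.** Outside the ball of radius $R_0$, the radial derivative of $L_j$ is at least $\kappa'R_0-b=0$. Projecting the output $\hat\theta$ onto this ball therefore does not increase $L_j$. Write the projection as $R_0Y$. Using $\kappa'R_0=b$, $\tau=t/R_0$ and $bt-\kappa't^2/2\ge bt/2$, we obtain
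$$\mathcal E(\hat\theta)\ge L_j(R_0Y)-F^\star\ge bR_0\Big[\tfrac12\|Y\|^2-\langle\bar x,Y\rangle+\tfrac\tau2\|\bar x\|^2\Big].$$
By Lemma 6, the expectation is at least $bR_0\tau/18=bt/18$. Some realization of $X$ attains this average. ∎

### A.3 Proof of Theorem 1

Take $C=(36A)^2$.

**Case 1: $\omega_h=\omega$.** Here $\psi_h=\min\{\lambda_h,\ \lambda_h\rho_h^2,\ \kappa\lambda_h^2\rho_h^2\}$. Choose
$$\kappa'=\min\{\kappa,1/\lambda_h\},\qquad K=\frac1{36A}\min\Big\{n_h,\frac{\sqrt{\lambda_h\kappa'd}}\varepsilon\Big\},\qquad k=\lfloor K\rfloor .$$
Then $\lambda_h(36AK/n_h)^2=\psi_h$. In particular $36AK\ge n\sqrt{\psi_h}\ge\sqrt C$, so $K\ge1$ and $k\ge K/2$.

Take $j=h$, $a=0$, $b=s_h=k/(4n_h)$ and $t=\lambda_hb/(1+\lambda_h\beta')$. Because $\lambda_h\kappa'\le1$, we have $t\ge\lambda_hb/2$ and $\lambda_h\kappa'/2\le\tau\le1$. So (2) holds.

The first condition in (1) follows from the choice of $K$. For the second,
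$$k\delta\le\frac{n_h\delta}{36A}\le\frac{\lambda_h}{36A}\le\frac\tau{18A}.$$
Lemma 7 gives excess at least $\lambda_hb^2/36\ge c\,\psi_h$.

**Case 2: $\omega_h<\omega$.** Now $\rho_h<1$ and $n_h>n$. With $r=\lambda_h\rho_h$, we have $\psi_h=\min\{\omega r,\kappa r^2\}$.

Let $j$ be a smallest group and $k=\lfloor\sqrt d/(36A\varepsilon)\rfloor$. From $C/n^2\le\psi_h\le d/(\varepsilon n)^2$ we get $k\ge1$. Consequently
$$s_h\ge\frac{\rho_h}{288A},\qquad s_j\ge\frac\omega{288A},\qquad s_j\ge s_h .$$
Choose
$$t=\lambda_hs_h,\qquad\kappa'=\min\{\kappa,s_j/t\}\ge1,\qquad b=\kappa't,\qquad a=(1-\lambda_j)s_h .$$
Then $\lambda_ha+\lambda_j(b-\beta't)=(1-\lambda_j)t+\lambda_jt=t$, so (2) holds with $\tau=1$. Condition (1) follows from the choice of $k$ and from $k\delta\le n_h\delta/(36A)\le1/(36A)$. Lemma 7 gives excess at least $\min\{\kappa t^2,s_jt\}/18\ge c\,\psi_h$. ∎

### A.4 The unregularized case

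Let $j$ be a smallest group and $k=\lfloor\min\{n,\sqrt d/\varepsilon\}/(36A)\rfloor$. Use the records of Lemma 7 with $h=j$, $t=1$ and $\beta'=b=s_j\ge\omega/(288A)$.

On $\mathbb B$, this gives $f_j(\theta)=\frac b2\|\theta-\bar x\|^2$, and $f_g=0$ for $g\neq j$. Every weighted problem has minimum zero, as does the worst-group problem, so every $\lambda$ is optimal. Lemma 6 with $\tau=1$ gives expected excess at least $b/18$.

## B Further details for Algorithm 1

**Lemma 8.** Let $w,w'\in W$.

1. We have $\theta(w)\in\mathbb B$, $\|\theta(w)-\theta(w')\|\le\|w-w'\|_1$ and $|Q(w)-Q(w')|\le2\|w-w'\|_1$.
2. If $w\in W_m$, replacing a record changes $\theta(w)$ by at most $2/m$ and $Q(w)$ by at most $4/m$.
3. On $\mathbb B$, each $L_g$ is 2-Lipschitz, and replacing a record changes $F$ by at most $4/n$. Moreover, $F(\Pi\theta)\le F(\theta)$ for all $\theta$.
4. If $w\in\Delta$, then $\|\theta(w)-\theta^\star\|^2\le2(F^\star-Q(w))$.

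*Proof.* Suppose that two 1-strongly convex functions differ by a $\Gamma$-Lipschitz function. Adding their quadratic growth inequalities shows that their minimizers are within distance $\Gamma$. Together with $\theta(0)=0$, this gives the claims about $\theta(w)$ in parts 1 and 2.

On $\mathbb B$ we have $|\ell|\le2$. This gives the claims about $Q$ and the sensitivity of $F$. The regularizer is 1-Lipschitz on $\mathbb B$, and outside $\mathbb B$ it grows radially at rate at least 1. This gives the rest of part 3.

Part 4 follows from $F^\star\ge\sum_gw_gL_g(\theta^\star)\ge Q(w)+\frac12\|\theta^\star-\theta(w)\|^2$. ∎

**Lemma 9 (noisy WGO from a warm start).** Given $\theta_1\in\mathbb B$ and $R>0$, the iteration below is $(\varepsilon_0,\delta_0)$-DP. If $\mathbb E\|\theta_1-\theta^\star\|^2\le R^2$, its output has expected excess at most
$$\frac{5\chi}n\Big(\tfrac32R\sqrt d+4\sqrt{\log 2G}\Big).$$

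*Proof.* Set $T=n^2$, $s=5\chi\ge5$, $\eta=R/(s\sqrt{dT})$ and $\eta'=\sqrt{\log(2G)/T}/s$. Start with uniform $p_1\in\Delta$. At step $t$, release
$$\hat u_t=\sum_gp_{t,g}\nabla L_g(\theta_t)+\xi_t,\qquad\hat L_{t,g}=L_g(\theta_t)+\zeta_{t,g},$$
using subgradients where necessary. All noise coordinates are independent $\mathcal N(0,s^2)$. Update
$$\theta_{t+1}=\Pi(\theta_t-\eta\hat u_t),\qquad p_{t+1,g}\propto p_{t,g}\,e^{\eta'\hat L_{t,g}},$$
and output the average of $\theta_1,\dots,\theta_T$. Each release has sensitivity at most $\sqrt{2^2+4^2}/n\le5/n$, which proves privacy.

Write $\bar L_t=\sum_gp_{t,g}L_g(\theta_t)$. We have $\mathbb E\|\hat u_t\|^2\le4+ds^2\le2ds^2$, so the projected subgradient inequality gives
$$\mathbb E\sum_t(\bar L_t-F^\star)\le\frac{R^2}{2\eta}+\eta Tds^2=\tfrac32Rs\sqrt{dT}.\tag{3}$$

On $\mathbb B$, the $L_g$ take values in an interval of length at most $s$. By Jensen's inequality and Hoeffding's lemma,
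$$\mathbb E\Big[\log\sum_gp_{t,g}e^{\eta'\hat L_{t,g}}\ \Big|\ \text{past}\Big]\le\eta'\bar L_t+\eta'^2s^2 .$$
The logarithms on the left telescope over $t$ to a quantity that is at least $\eta'\max_g\sum_t\hat L_{t,g}-\log G$. Also, $\mathbb E\max_g\big(-\sum_t\zeta_{t,g}\big)\le s\sqrt{2T\log G}$. Therefore
$$\mathbb E\max_g\sum_tL_g(\theta_t)\le\mathbb E\sum_t\bar L_t+4s\sqrt{T\log2G}.$$
Combine this with (3), divide by $T$, and use convexity. ∎

**Proof of Theorem 2.**

*Privacy.* By Lemma 8, the score in (A) has sensitivity at most $4/n+4/m\le8/n$. The score in (B) has sensitivity at most $4/m$, and the final score at most $4/n$. Once the weights are selected, their minimizer has sensitivity at most $2/m$. There are at most five private steps per scale and one final step, so basic composition applies.

*Step (A).* Put $\sigma=2\chi/m$ and $\varphi(r)=\min\{r,\kappa r^2\}$. For $\theta\in\mathbb B$, we claim that
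$$\mathbb EF(\Pi(\theta+\xi))-F(\theta)\le\min\Big\{2\sigma\sqrt d,\ \ 2\sigma\sqrt{2\log G}+\tfrac12\kappa\sigma^2d\Big\}.$$
The first bound is Lipschitz continuity on $\mathbb B$. For the second, use $F\circ\Pi\le F$ and, when $\kappa<\infty$,
$$F(\theta+\xi)\le F(\theta)+\max_g\langle\nabla L_g(\theta),\xi\rangle+\tfrac\kappa2\|\xi\|^2 .$$

For any $w^\circ\in W_m$, Lemma 8 shows that some net point has score at most $F^\star+2\|w^\circ-\lambda\|_1+2/m$. The selection adds at most $16G\log(3m)/(\varepsilon_0n)$ in expectation. Hence
$$\mathbb E\,\mathcal E(\theta^A_m)\le2\|w^\circ-\lambda\|_1+\tilde O\Big(\varphi\Big(\frac{\sqrt d}{\varepsilon m}\Big)+\frac G{\varepsilon n}\Big).\tag{4}$$

*Step (B).* Suppose that $\lambda\in\Delta_m$. The selected weights satisfy
$$\mathbb E[F^\star-Q(w')]\le\frac2m+\frac{8G\log(3m)}{\varepsilon_0m}.$$
By part 4 of Lemma 8 and the independence of $\xi'$, the starting point has mean squared distance at most $R^2$ from $\theta^\star$. By the AM–GM inequality,
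$$R\sqrt d=\tilde O\Big(\sqrt{\frac{Gd}{\varepsilon m}}+\frac d{\varepsilon m}\Big)=\tilde O\Big(G+\frac d{\varepsilon m}\Big).$$
Lemma 9 now gives
$$\mathbb E\,\mathcal E(\theta_m^B)=\tilde O\Big(\frac d{\varepsilon^2mn}+\frac G{\varepsilon n}\Big).\tag{5}$$

*Choice of scale.* The final selection costs $\tilde O(1/(\varepsilon n))$, so it suffices to exhibit one good candidate. Given $w^\circ\in W$, put $r=\max_gw_g^\circ\rho_g$. Let $m$ be the largest scale not exceeding $\min_gn_g/w^\circ_g\in[n,\infty]$. Either $m$ is within a factor of two of this minimum, or $m\ge n\sqrt d$. Thus
$$w^\circ\in W_m,\qquad\frac{\sqrt d}{\varepsilon m}\le\max\Big\{2r,\frac1{\varepsilon n}\Big\}.$$

If $\omega<1$, take $w^\circ=\lambda$. Then $\Psi=\min\{\omega r,\kappa r^2\}$. Bound (4) is $\tilde O(\kappa r^2+G/(\varepsilon n))$, and bound (5) is $\tilde O(\omega r+G/(\varepsilon n))$. The smaller one proves the theorem.

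If $\omega=1$, then $\psi_g=\min\{\lambda_g,\varphi(\lambda_g\rho_g)\}$. Let $S=\{g:\lambda_g<\varphi(\lambda_g\rho_g)\}$. Every $g\in S$ has $\rho_g>1$ and $\lambda_g=\psi_g\le\Psi$. Let $w^\circ$ be $\lambda$ with its entries in $S$ set to zero. Then $\|w^\circ-\lambda\|_1\le G_0\Psi$ and $\varphi(r)\le\Psi$. Since $\varphi(2r)\le4\varphi(r)$, bound (4) proves the theorem. ∎

## C The additive term and the corollaries

**Proof of Proposition 3.** Put $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $\nu=\min\{k/n,\sqrt{k/m}\}\le\frac12$. Let $u$ be the first coordinate of $\theta$. For $y=\pm1$, define a dataset $D^y$ by
$$f_1=-f_2=\nu(u-y\nu),\qquad f_3=-f_4=u-y\nu,\qquad f_g=0\ \text{ for }g>4 .$$
The slopes do not depend on $y$. In each of the first four groups, the offset can be carried by $k$ records with offsets in $[-1,1]$, because $m\nu^2\le k$ and $n\nu\le k$. So $D^+$ and $D^-$ differ in $4k\le8/\varepsilon$ records.

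We have $F(\theta)=|u-y\nu|+\|\theta\|^2/2$ and $F^\star=\nu^2/2$. It is optimal to put all weight on group 2 when $y=1$, and on group 1 when $y=-1$. Both choices have effective size $m$. Moreover,
$$\mathcal E(\theta)\ge|u-y\nu|+y\nu(u-y\nu)\ge\tfrac12|u-y\nu|,$$
which is at least $\nu/2$ whenever $yu\le0$.

For small $c$, group privacy gives $\mathbb P_+(u>0)\le e^8\,\mathbb P_-(u>0)+\frac14$. Thus either $\mathbb P_+(u\le0)\ge\frac12$ or $\mathbb P_-(u>0)\ge e^{-8}/4$. On one of the two datasets, the expected excess is at least $e^{-8}\nu/8$. ∎

**Proof of Corollary 4.** Let $h$ attain $\Psi$. Then $\lambda_h\ge\psi_h\ge C/n$. So $\lambda_h/n_h\ge N^{-2}\ge\delta$ and $\psi_h\ge C/n^2$, and Theorem 1 applies. Theorem 2 gives the upper bound, since its additive term is $\tilde O(G\Psi)$. ∎

**Proof of Corollary 5.** Let $\Psi_0$ be the four-term minimum in the statement. Effective size at least $m$ means that $\lambda_g\rho_g\le\sqrt d/(\varepsilon m)$ for every $g$. Hence $\Psi\le\Psi_0$, and Theorem 2 gives the upper bound.

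For the lower bound, use the sizes $(m,m,n,\dots,n)$. Since $m\le\varepsilon n^2$ and $\delta\le c/m\le c\varepsilon$, Proposition 3 gives $\Omega(1/(\varepsilon n))$. This suffices if $\Psi_0<C/n^2$. Otherwise, apply Theorem 1 with all weight on group 1, for which $\psi_1=\Psi_0$. ∎
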